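\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Rp}{\mathbb R_{\geq 0}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{Sharp stability criteria for perturbed LTV systems\\ with slowly varying spectral abscissa}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability criteria for linear time-varying systems with unstable instantaneous dynamics involve two total variations, that of the system matrix and that of its spectral abscissa. We ask how much a bound on the second one is worth. For real, bounded, piecewise absolutely continuous system matrices of size $n\geq2$, we find the largest amount by which the growth rate can exceed the averaged abscissa, up to constants depending only on $n$. It is a function of the rates of continuous variation, of jumps and of the variation of the abscissa, and of the perturbation gain. The answer depends on the parity of $n$. In particular, let the matrix have norm at most one and constant abscissa $-\kappa$, with $\kappa$ small. Then the critical rate of continuous variation for exponential stability is of order $\kappa^{n+1}$ if $n$ is even, and of order $\kappa^{n+1-\min\{1,4/(n-1)\}}$ if $n$ is odd. For switched systems it is of order $\kappa^{n+1}$ in every dimension. The upper bounds come from a criterion for input-to-state stability, and periodic systems attain each of them.
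\end{abstract}

\section{Introduction}
A bounded linear time-varying (LTV) system whose frozen-time eigenvalues stay uniformly inside the left half-plane is exponentially stable, provided that it varies slowly enough \cite{Desoer,Coppel,Ilchmann}. The method of freezing makes this quantitative. By the estimate of Alekseev and Vinograd \cite{AV}, if a bounded $n\times n$ system matrix has Lipschitz constant $\mu$, then the growth rate exceeds the supremum of the spectral abscissa by $O(\mu^{1/(n+1)})$. Refinements of this estimate and its attainability were studied by Izobov \cite{Izobov71,Izobov83}, and attainability for $n>2$ by Elefteriadi \cite{Elefteriadi}. The constant was improved in \cite{Vinograd}, and H\"older continuous matrices are treated in \cite{Perov}. Thus a stability margin $\kappa$ tolerates variation at a rate of order $\kappa^{n+1}$, and in general no more.

For switched systems, the counterpart of slow variation is a large average dwell time \cite{HM}. Gao, Liberzon, Liu and Ba\c sar \cite{Gao} merged the two theories by using the total variation of the system matrix. This quantity charges a jump exactly as much as a continuous path of the same length.

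When the instantaneous dynamics may be unstable, the abscissa has to be averaged over time \cite{Solo}. S.~Liu \cite{Liu} gave a criterion which allows unstable instants, jumps and nonlinear perturbations at once. It brings in a second total variation, that of the (truncated) abscissa, and an example in \cite{Liu} shows that this variation is not controlled by the variation of the matrix. It is therefore a separate piece of information about the system. This suggests a question which, as far as we know, has not been raised: \emph{if the abscissa is known to vary slowly, may the matrix vary faster?}

We answer this question for real, bounded, piecewise absolutely continuous system matrices of every size $n\geq 2$, up to constants depending on $n$. The answer has three parts. First, in even dimension nothing is gained, even if the abscissa is constant. Second, in odd dimension the classical exponent improves for continuous variation, and we find the whole trade-off between the two rates. With constant abscissa $-\kappa$, the critical rate of continuous variation is of order $\kappa^{e_n}$, where
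\[
\begin{array}{c|cccccccccc}
n&2&3&4&5&6&7&8&9&10&11\\ \hline
e_n&3&3&5&5&7&22/3&9&19/2&11&58/5
\end{array}
\]
Third, the improvement never extends to jumps. In odd dimension, switching is thus more dangerous than continuous variation by a power of $\kappa$, a difference which the total variation of the matrix does not record.

The exponent $1/(n+1)$ and its attainability are classical, and we claim neither. (We have not been able to consult the full texts of \cite{Izobov71,Izobov83,Elefteriadi}.) The contribution is the dependence on the variation of the abscissa. Our Lyapunov function is built from partial products of the characteristic polynomial, as are Putzer's formula \cite{Putzer} and the quasi-symmetrizers for weakly hyperbolic equations \cite{DS}. As in \cite{Liu}, a timer accounts for the variation. The main new ingredient is a lemma on real polynomials of odd degree, which rests on the familiar monotonicity of the phase of a Hurwitz polynomial.

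Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:A} contains the assumptions and the technical tools. In Section~\ref{sec:thm} we state and discuss the main results and prove the upper bounds. The matching examples are built in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} has closing remarks. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}
Throughout, $n\geq2$ is fixed. We write $X\lesssim Y$ or $X=O(Y)$ if $|X|\leq CY$ with $C$ depending only on $n$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\Vert\cdot\Vert$, and $\cB:=\{A\in\R^{n\times n}:\Vert A\Vert\leq1\}$. For a polynomial $p$, the largest real part of a root is denoted by $\alpha(p)$. The characteristic polynomial of $A$ is $p_A(z):=\det(zI-A)$, and $\alpha(A):=\alpha(p_A)$ is its \emph{spectral abscissa}. Roots are always listed with multiplicity. The coefficients of $p_A$ are Lipschitz functions of $A\in\cB$.

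Three exponents will appear repeatedly:
\begin{equation}\label{def:exponents}
\sigma:=\max\Big\{1,\frac{n-3}{2}\Big\},\qquad \tau:=\frac{\sigma-1}{2},\qquad
\theta:=\begin{cases}0&\text{if $n$ is even},\\ \frac1{1+\tau}=\min\{1,\frac4{n-1}\}&\text{if $n$ is odd}.\end{cases}
\end{equation}

As in \cite{Liu}, the system under study is
\begin{equation}\label{sys}
\dot x(t)=A(t)x(t)+g(t,x(t)),\qquad t\geq0,\quad x(t)\in\R^n.
\end{equation}
Solutions are understood in the sense of Carath\'eodory, and our estimates apply to all of them.

\section{On the matrix trajectory $A(t)$ and its abscissa}\label{sec:A}
\subsection{Regularity assumptions}
\begin{assum}\label{ass:1}
$A(t)\in\cB$ for all $t\geq0$.
\end{assum}
This is only a normalization. If $\Vert A(t)\Vert\leq L$, one passes to $L^{-1}A(t/L)$. No sign condition is imposed on $\alpha(A(t))$.

\begin{assum}\label{ass:2}
On each bounded interval, $A(t)$ is right continuous with left limits, has finitely many jumps, and is absolutely continuous between them.
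\end{assum}
Unlike \cite{Liu}, we do not require $\alpha(A(t))$ to be piecewise absolutely continuous.

\begin{assum}\label{ass:3}
The map $g$ is measurable in $t$ and locally Lipschitz in $x$, and $|g(t,x)|\leq\gamma(t)|x|+\delta(t)$ with continuous $\gamma,\delta:\Rp\to\Rp$.
\end{assum}

\subsection{Slow variation by means of three total variations}
Define
\[
T_c(a,b):=\int_a^b\Vert\dot A(t)\Vert dt,\qquad
T_d(a,b):=\sum_{a<t\leq b}\Vert A(t)-A(t^-)\Vert,
\]
and let $T_\alpha(a,b)\in[0,\infty]$ be the total variation of $\alpha(A(t))$ on $[a,b]$. The sum $T_c+T_d$ is the total variation of $A(t)$ used in \cite{Gao,Liu}. A quantity $T(a,b)$ \emph{has rate} $\mu$ if there is $\varrho$ such that $T(a,b)\leq\mu(b-a)+\varrho$ for all $b>a\geq0$.

When $\delta\equiv0$, the \emph{excess} of \eqref{sys} is the infimum of the numbers $E$ for which there is $k$ such that all solutions satisfy
\[
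|x(b)|\leq k\exp\Big(\int_a^b\big(\alpha(A(t))+E\big)dt\Big)|x(a)|\qquad\forall\, b>a\geq0.
\]
It measures the error of the frozen-time prediction. Let $\cE_n(\mu_c,\mu_d,\nu,\bar\gamma)$ be the supremum of the excess over all systems which satisfy Assumptions~\ref{ass:1}--\ref{ass:3} with $\delta\equiv0$, and for which $T_c$, $T_d$, $T_\alpha$ and $\int_a^b\gamma$ have rates $\mu_c$, $\mu_d$, $\nu$ and $\bar\gamma$ respectively.

\subsection{Technical results}\label{subsec:tech}
Fix $\eta\in(0,1]$. For a ``frozen'' matrix $F\in\cB$ with eigenvalues $\lambda_1,\dots,\lambda_n$, put
\[
\beta_F:=\alpha(F)+\eta,\qquad H_F:=\{z\in\mathbb C:\re z\geq\beta_F\},\qquad \eta_j:=\beta_F-\re\lambda_j\in[\eta,3].
\]
For $S\subset\{1,\dots,n\}$, $A\in\cB$ and $x\in\R^n$, define
\begin{equation}\label{def:V}
e_S^F(z):=\prod_{j\in S}\eta_j\prod_{j\notin S}(z-\lambda_j),\qquad V_F(A,x):=\max_{S\neq\emptyset}|e_S^F(A)x|.
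\end{equation}
Then $V_F(A,\cdot)$ is a norm. We say that $B\in\cB$ is \emph{near} $F$ if
\begin{equation}\label{def:near}
|\alpha(B)-\alpha(F)|\leq\eta/2\qquad\text{and}\qquad|p_B-p_F|\leq9^{-n}|p_F|\ \text{ on }H_F.
\end{equation}

\begin{lem}\label{lem:V}
Let $A,B,F\in\cB$, $G\in\R^{n\times n}$ and $x\in\R^n$.
\begin{enumerate}
\item We have $\eta^n|x|\leq V_F(A,x)\lesssim|x|$ and
\[
V_F(A,Gx)+|V_F(B,x)-V_F(A,x)|\lesssim\eta^{1-n}\big(\Vert G\Vert+\Vert B-A\Vert\big)V_F(A,x).
\]
\item If $A$ is near $F$, then $V_F(A,x+hAx)\leq(1+h\beta_F+O(h^2))V_F(A,x)$ as $h\to0^+$.
\item If $B$ is near $F$, then $V_B(A,x)\lesssim V_F(A,x)$.
\item There is $c_0=c_0(n)>0$ such that $B$ is near $F$ whenever $\Vert B-F\Vert\leq c_0\eta^n$.
\item In all cases, $V_B(A,x)\leq\exp\big(O(1+\eta^{-n}\Vert B-F\Vert)\big)V_F(A,x)$.
\end{enumerate}
\end{lem}
This lemma is proved in Appendix~\ref{app:V}. Item 4 reflects the classical scale: a frozen matrix can be kept until $A(t)$ has moved by about $\eta^n$. The next result is the core of the paper. In odd dimension it lets $A(t)$ travel $M$ times farther, provided that it does so continuously and that the abscissa hardly moves.

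\begin{prop}\label{prop:key}
There is $\epsilon=\epsilon(n)>0$ with the following property. Suppose that Assumptions~\ref{ass:1} and~\ref{ass:2} hold, let $1\leq M\leq\eta^{-\theta}$, and define
\begin{equation}\label{def:Theta}
\Theta_\eta(a,b):=\frac{T_d(a,b)}{\eta^n}+\frac{T_c(a,b)}{M\eta^n}+\frac{(M^\sigma-1)T_\alpha(a,b)}{\eta},
\end{equation}
where the last term is zero if $M=1$. If $\Theta_\eta(a,b)\leq\epsilon$, then $A(b)$ is near $A(a)$.
\end{prop}
The proof is in Appendix~\ref{app:key}. It uses two lemmas on polynomials from Appendix~\ref{app:poly}.

\section{Stability of systems with slowly varying abscissa}\label{sec:thm}
The first main result is a stability criterion.

\begin{thm}\label{thm:criterion}
There is $C=C(n)$ such that the following holds for every system \eqref{sys} satisfying Assumptions~\ref{ass:1}--\ref{ass:3}. Let $\kappa\in(0,1]$ and $1\leq M\leq\kappa^{-\theta}$, and with $\Theta_\kappa$ as in \eqref{def:Theta} put
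\[
J(a,b):=\int_a^b\big(\alpha(A(t))+\kappa\big)dt+\frac{C}{\kappa^{n-1}}\int_a^b\gamma(t)dt+C\,\Theta_\kappa(a,b).
\]
If $\delta\equiv0$, then every solution satisfies
\begin{equation}\label{growth}
|x(b)|\leq C\kappa^{-n}e^{J(a,b)}|x(a)|\qquad\forall\, b>a\geq0.
\end{equation}
For general $\delta$, if there are $\lambda>0$ and $\varrho\geq0$ such that $J(a,b)\leq-\lambda(b-a)+\varrho$ for all $b>a\geq0$, then
\begin{equation}\label{ISS}
|x(t)|\leq C\kappa^{-n}e^{\varrho}\Big(e^{-\lambda(t-t_0)}|x(t_0)|+\frac1\lambda\max_{s\in[t_0,t]}\delta(s)\Big)\qquad\forall\, t\geq t_0\geq0.
\end{equation}
\end{thm}

The second says that the best choice of $\kappa$ and $M$ gives the true worst-case growth rate.

\begin{thm}\label{thm:law}
For all $n\geq 2$, $\mu_c,\mu_d,\bar\gamma\in[0,1]$ and $\nu\in[0,\infty)$,
\begin{equation}\label{law}
\cE_n(\mu_c,\mu_d,\nu,\bar\gamma)\asymp\max\Big\{\bar\gamma^{\frac1n},\ \mu_d^{\frac1{n+1}},\ \mu_c^{\frac1{n+1-\theta}},\
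\min\big\{\mu_c^{\frac1{n+1}},(\mu_c^\sigma\nu)^{\frac1{(n+1)\sigma+2}}\big\}\Big\}.
\end{equation}
\end{thm}

\begin{cor}\label{cor}
Let $\kappa\in(0,\frac12]$. Let $\mu_c^*(\kappa)$ be the supremum of the $\mu\in[0,1]$ for which $\dot x=A(t)x$ is uniformly exponentially stable whenever $A(t)$ is continuous, satisfies Assumptions~\ref{ass:1} and~\ref{ass:2}, has $\alpha(A(t))\equiv-\kappa$, and has total variation of rate $\mu$. Define $\mu_d^*(\kappa)$ in the same way, with ``piecewise constant'' in place of ``continuous''. Then
\[
\mu_c^*(\kappa)\asymp\kappa^{n+1-\theta},\qquad\mu_d^*(\kappa)\asymp\kappa^{n+1}.
\]
\end{cor}

\subsection{Discussion of the results}
We look at some special cases and relate them to earlier work.
\begin{itemize}
\item With $M=1$, Theorem~\ref{thm:criterion} is the freezing estimate in total variation form. The variation of the abscissa does not enter and may be infinite. So this variation never has to be paid for, while in odd dimension a bound on it can be exchanged for a smaller weight on $T_c$.

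\item Let $\mu_d=\bar\gamma=0$ and $\mu_c=\mu$. For even $n$, \eqref{law} is $\mu^{1/(n+1)}$ whatever $\nu$ is. For odd $n$ it reads
\begin{align*}
\cE_3&\asymp\mu^{\frac13}+\min\big\{\mu^{\frac14},(\mu\nu)^{\frac16}\big\},\\
\cE_n&\asymp\mu^{\frac{n-1}{n^2-5}}+\min\big\{\mu^{\frac1{n+1}},(\mu^{n-3}\nu^2)^{\frac1{(n-1)^2}}\big\}\qquad(n\geq5).
\end{align*}
As $\mu\to0$, this is of smaller order than the Alekseev--Vinograd bound precisely when $\nu=o(\mu^{2/(n+1)})$.

\item The criterion of \cite{Liu} is expressed through $\tilde A=A-\max\{\alpha(A)+\kappa,0\}I$. As long as $\alpha(A)\geq-\kappa$, this matrix has constant abscissa $-\kappa$, which is the situation of Corollary~\ref{cor}. In that situation the criteria of \cite{Gao,Liu} admit rates below $c_1/(2c_2^3)$. Here $c_2$ bounds the solutions $P$ of $\tilde A^\top P+P\tilde A+I=0$, and the value of $c_1$ given in \cite{Liu} is of order one. A Jordan block forces $c_2\gtrsim\kappa^{1-2n}$, so in the worst case the admitted rate is $O(\kappa^{6n-3})$. For $n=3$ this is $\kappa^{15}$, the method of freezing gives $\kappa^4$, and the true order for continuous variation is $\kappa^3$. For a particular trajectory with a small $c_2$, the criteria of \cite{Gao,Liu} can of course be better than ours.
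\end{itemize}

The role of parity can be seen informally as follows. If $A(t)$ changes by much less than $\kappa^{n-1}$, then on the scale $\kappa$ its characteristic polynomial changes only by a real additive constant. The eigenvalues therefore move along the curve $\{\im p(z)=0\}$. If $n$ is even, this curve can contain a vertical line, and the eigenvalues can oscillate along it without affecting the abscissa. If $n$ is odd, then $y\mapsto\im p(x+iy)$ has degree $n$, so the curve can at best be tangent to a vertical line. The exponents $\sigma$ and $\theta$ measure how flat the tangency can be. A jump escapes this constraint, because it need not follow the curve.

\subsection{Proof of Theorem~\ref{thm:criterion}}
There are two steps. We first treat linear perturbations, using the norm $V_F$ and a timer which decides when $F$ is updated. We then reduce the general case to this one.

For the first step, let $x(t)\neq0$ solve $\dot x=(A(t)+G(t))x$, where $G$ is measurable and $\Vert G(t)\Vert\leq\gamma(t)$. Take $\eta:=\kappa/2$, so that $M\leq\eta^{-\theta}\leq\eta^{-1}$ and $\Theta_\eta\leq2^n\Theta_\kappa$. Fix $b>a$. We may assume $\Theta_\eta(a,b)<\infty$. Then $\Theta_\eta$ is additive over adjacent subintervals of $[a,b]$ and right continuous in its second argument.

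Let $s_0:=a$, and let $s_{i+1}$ be the first $t\in(s_i,b]$ with $\Theta_\eta(s_i,t)\geq\epsilon$, as long as such a $t$ exists. There are at most $\Theta_\eta(a,b)/\epsilon$ of these update times. Let $F(t):=A(s_i)$ for the largest $s_i\leq t$, and define
\[
W(t):=V_{F(t)}(A(t),x(t)).
\]
By Proposition~\ref{prop:key}, $A(t)$ is near $F(t)$ for all $t\in[a,b]$. Since \eqref{def:near} is a closed condition on $B$, the matrix $A(s_{i+1}^-)$ is near $A(s_i)$ as well.

Between updates and jumps, $W$ is absolutely continuous. Items 1 and 2 of Lemma~\ref{lem:V}, together with $\beta_{F(t)}\leq\alpha(A(t))+\frac32\eta$, give
\[
\frac{d}{dt}\ln W(t)\leq\alpha(A(t))+\kappa+O\big(\eta^{1-n}(\gamma(t)+\Vert\dot A(t)\Vert)\big)
\]
almost everywhere. At a jump of $A$ which is not an update time, item 1 shows that $\ln W$ increases by at most $O(\eta^{1-n}\Vert A(t)-A(t^-)\Vert)$. At an update time $t=s_{i+1}$ we must also replace the frozen matrix $A(s_i)$, first by $A(t^-)$ and then by $A(t)$. By items 3 and 5, the total increase of $\ln W$ is then at most $O(1+\eta^{-n}\Vert A(t)-A(t^-)\Vert)$. Adding these contributions and using $\eta^{1-n}\leq1/(M\eta^n)$, we obtain
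\[
\ln\frac{W(b)}{W(a)}\leq\int_a^b\big(\alpha(A(t))+\kappa\big)dt+O\Big(\eta^{1-n}\int_a^b\gamma(t)dt+\Theta_\eta(a,b)\Big).
\]
Since $\eta^n|x|\leq W\lesssim|x|$, the transition matrix of $A+G$ satisfies $\Vert\Phi(b,a)\Vert\leq C\kappa^{-n}e^{J(a,b)}$ for a suitable $C$.

For the second step, fix a solution of \eqref{sys}. Along it, set
\[
G:=\frac{\gamma}{\gamma|x|+\delta}\,\frac{g\,x^\top}{|x|}\quad\text{if }\gamma|x|>0,\qquad G:=0\quad\text{otherwise},
\]
and $f:=g-Gx$. Then $\Vert G\Vert\leq\gamma$, $|f|\leq\delta$, and $x(t)=\Phi(t,t_0)x(t_0)+\int_{t_0}^t\Phi(t,s)f(s)ds$. Both \eqref{growth} and \eqref{ISS} follow.\qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:law}}
Let $\kappa\in(0,1]$ be at least the right-hand side of \eqref{law}, and take $M:=\max\{1,\mu_c\kappa^{-n-1}\}$. Then $M\leq\kappa^{-\theta}$, because $\mu_c\leq\kappa^{n+1-\theta}$. By \eqref{growth}, the excess is at most
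\[
\kappa+C\Big(\frac{\bar\gamma}{\kappa^{n-1}}+\frac{\mu_d}{\kappa^n}+\frac{\mu_c}{M\kappa^n}+\frac{(M^\sigma-1)\nu}{\kappa}\Big).
\]
Each of the first three fractions is at most $\kappa$. The last one vanishes if $M=1$. If $M>1$, then $\kappa<\mu_c^{1/(n+1)}$, so $\kappa$ dominates the other entry of the minimum in \eqref{law}. This means $\mu_c^\sigma\nu\leq\kappa^{(n+1)\sigma+2}$, that is, $M^\sigma\nu\leq\kappa^2$. Hence $\cE_n\leq(1+4C)\kappa$.\qed

\section{Destabilizing examples}\label{sec:example}
We now attain the four terms of \eqref{law} one at a time. Since $A\equiv0$, $g\equiv0$ has excess zero, we may assume that the term in question is positive. For the first term, let $A$ be the nilpotent Jordan block and $g(t,x)=(0,\dots,0,\bar\gamma x_1)^\top$. The resulting linear system has the eigenvalue $\bar\gamma^{1/n}$. All the remaining examples have $g\equiv0$.

\subsection{From scalar equations to slowly varying matrices}
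Let $p_t(z)=z^n+\sum_{k<n}a_k(t)z^k$ have real, periodic, piecewise smooth coefficients. Denote by $\chi(p_t)$ the largest real part of a Floquet exponent of $u^{(n)}+\sum_ka_k(t)u^{(k)}=0$. We use the same notation in other degrees. For $\eta>0$, let $A_\eta(t)$ have $\frac12$ on the superdiagonal, the entries $-\frac12(2\eta)^{n-k}a_k(\eta t)$, $k=0,\dots,n-1$, in the last row, and zeros elsewhere. The constant matrix $\operatorname{diag}(1,2\eta,\dots,(2\eta)^{n-1})$ conjugates $A_\eta(t)$ to $\eta$ times the companion matrix of $p_{\eta t}$. Therefore
\begin{equation}\label{realization}
\alpha(A_\eta(t))=\eta\,\alpha(p_{\eta t}),\qquad\text{excess of }A_\eta\ \geq\ \eta\big(\chi(p_t)-\sup_t\alpha(p_t)\big).
\end{equation}
If all roots of all $p_t$ have modulus at most $\rho$, then $\Vert A_\eta(t)\Vert\leq\frac12(1+2\eta\rho)^n$. So Assumption~\ref{ass:1} holds when $\eta\rho\leq1/(4n)$.

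The source of instability will be parametric resonance, in the following form.

\begin{lem}\label{lem:pulse}
Let $q$ be a real monic polynomial with simple roots $\pm i$, with no other root in $i\mathbb Z$, and with $q'(i)\notin\R$. For each real $v_1\neq0$ there is a periodic, piecewise constant $v(t)\in\{0,v_1\}$ such that $\chi(q+v(t))>0$.
\end{lem}
\begin{proof}
Let $\cC$ and $\cC+E$ be the companion matrices of $q$ and $q+v_1$. Put $\zeta:=-v_1/q'(i)$ and $\omega:=-\im\zeta$. For small $h>0$, let $v$ have period $2\pi+\omega h$, with $v=v_1$ on $[0,h)$ and $v=0$ on the rest of the period. The monodromy matrix is
\[
e^{(2\pi+\omega h-h)\cC}e^{h(\cC+E)}=e^{2\pi\cC}\big(I+h(\omega\cC+E)\big)+o(h).
\]
The eigenvalue $1$ of $e^{2\pi\cC}$ is double and semisimple. The right eigenvectors of $\cC$ for $\pm i$ can be taken with first entry $1$, and the dual left eigenvectors then have last entry $1/q'(\pm i)$. In this basis, the compression of $\omega\cC+E$ to the eigenspace is
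$\left(\begin{smallmatrix}\re\zeta&\zeta\\ \bar\zeta&\re\zeta\end{smallmatrix}\right)$.
A semisimple eigenvalue splits, to first order, according to the eigenvalues of the compressed perturbation \cite[Ch.~II, \S2.3]{Kato}. Hence the monodromy matrix has an eigenvalue $1+h(\re\zeta+|\zeta|)+o(h)$. Finally, $\re\zeta+|\zeta|>0$ because $\zeta\notin\R$.
\end{proof}

\subsection{Even dimension, and jumps}\label{subsec:even}
For even $k\geq2$, let $q_k(z):=\prod_{j=1}^{k/2}(z^2+j^{-2})$. Choose $v_1>0$ so small that $q_k+v$, as a polynomial in $z^2$, has simple negative roots for all $v\in[0,v_1]$. The roots of $q_k+v$ are then simple and purely imaginary. Lemma~\ref{lem:pulse} gives a piecewise constant periodic $v(t)$ such that
\begin{equation}\label{base}
v(t)\in[0,v_1],\qquad\chi(q_k+v(t))>0.
\end{equation}
The monodromy matrix depends continuously on $v$ in $L^1$, so mollification also gives a smooth periodic $v(t)$ satisfying \eqref{base}.

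If $n$ is even, take $p_t=q_n+v(t)$ with either choice of $v$. Then $A_\eta$ has abscissa zero, total variation of rate $O(\eta^{n+1})$, and excess $\gtrsim\eta$. Taking $\eta$ to be a small multiple of $\mu_d^{1/(n+1)}$ or of $\mu_c^{1/(n+1)}$ completes the proof of Theorem~\ref{thm:law} for even $n$.

If $n$ is odd, take $q(z)=(z^2+1)(z+\ell)^{n-2}$ with $\ell=\cot\frac{\pi}{4(n-2)}$, so that $\arg q'(i)=3\pi/4$. The root of $q+v$ near $i$ has derivative $-1/q'(i)$ at $v=0$, and this number has non-zero real part. Hence $\alpha(q+v)<0$ for small $v$ of one sign. Also $\alpha(q+v)\to+\infty$ as $|v|\to\infty$, since $n\geq3$. Thus $\alpha(q+v_1)=0=\alpha(q)$ for some $v_1\neq0$. Lemma~\ref{lem:pulse} and \eqref{realization} now give piecewise constant trajectories with abscissa zero which attain the term $\mu_d^{1/(n+1)}$. For $n=3$ the two modes are simply $z^3+z^2+z+1$ and $z^3+z^2+z$.

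\subsection{Continuous variation in odd dimension}
\begin{lem}\label{lem:odd}
Let $n\geq3$ be odd. There are $M_0\geq1$ and $\chi_0>0$, depending only on $n$, such that for each $M\geq M_0$ one can find a real monic $p$ of degree $n$ and smooth real functions $b_0,b_1$ with a common period, with the following properties. We have $|\dot b_0|\lesssim M$ and $|\dot b_1|\lesssim M^{-\tau}$. The families
\[
p^{(1)}_t(z):=p(z)+b_0(t),\qquad p^{(2)}_t(z):=p(z)+b_0(t)+b_1(t)z
\]
have roots of modulus $O(M)$, and both satisfy $\chi\geq\chi_0$. Moreover $\alpha(p_t^{(2)})\equiv0$, while the magnitude and the Lipschitz constant of $t\mapsto\alpha(p^{(1)}_t)$ are $O(M^{-\sigma})$.
\end{lem}
The construction is given in Appendix~\ref{app:odd}. Enlarge $M_0$ so that $|\alpha(p^{(1)}_t)|\leq\chi_0/2$. Below we take $\eta=\epsilon_1\kappa$, where $\kappa\in(0,1]$ and $\epsilon_1=\epsilon_1(n)$ is small, and $M\leq M_0/\kappa$. Then $A_\eta$ satisfies Assumption~\ref{ass:1}, and by \eqref{realization} its excess is $\gtrsim\kappa$.

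For the third term of \eqref{law}, let $\kappa:=\mu_c^{1/(n+1-\theta)}$ and $M:=M_0\kappa^{-\theta}$, and use $p^{(2)}_t$. The abscissa is zero. Since $\theta\tau=1-\theta$,
\[
\Vert\dot A_\eta\Vert\lesssim\eta^{n+1}M+\eta^nM^{-\tau}\lesssim\epsilon_1\kappa^{n+1-\theta}=\epsilon_1\mu_c.
\]

Next let $\kappa$ be the fourth term of \eqref{law}. We may assume that it is at least the third. Then $M:=M_0\mu_c\kappa^{-n-1}$ lies in $[M_0,M_0\kappa^{-\theta}]$. Using $p^{(1)}_t$, we get $\Vert\dot A_\eta\Vert\lesssim\eta^{n+1}M\lesssim\epsilon_1\mu_c$. The Lipschitz constant of $\alpha(A_\eta(t))$ is
\[
O(\eta^2M^{-\sigma})=O\big(\epsilon_1\kappa^{(n+1)\sigma+2}\mu_c^{-\sigma}\big)=O(\epsilon_1\nu).
\]
For small $\epsilon_1$ both examples have the prescribed rates. This completes the proof of Theorem~\ref{thm:law}.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
Apply Theorem~\ref{thm:law} with $\nu=\bar\gamma=0$. If $\mu$ is a small multiple of the asserted order, the excess is less than $\kappa$, and uniform exponential stability follows. Now let $\mu$ be a large multiple of the asserted order. If $\mu>1$ there is nothing to prove. Otherwise we have constructed a periodic $A(t)$ of the required type, with rate $\mu$, abscissa zero, and a Floquet exponent of real part greater than $2\kappa$. The trajectory $\frac12A(t/2)-\kappa I$ is then admissible and unstable.
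\end{proof}

\section{Discussion and conclusion}\label{sec:conclusion}
For bounded real LTV systems of a given dimension, we have found the order of the worst-case error of the frozen-time prediction in terms of the variations of the matrix and of its abscissa. A slowly varying abscissa improves this order exactly when the dimension is odd and the matrix varies continuously.

The results are sharp in order only. We have not tracked the dependence of the constants on $n$, and those produced by the proofs are far too large for numerical use. Finding a good constant for $n=3$ would be a natural next step. It would also be interesting to know whether a similar effect occurs in discrete time, with the spectral radius in place of the abscissa.

\appendix
\section{Proof of Lemma~\ref{lem:V}}\label{app:V}
Let $\bar\eta:=\max_j\eta_j$. The choice $S=\{1,\dots,n\}$ gives $V_F(A,x)\geq\eta^{n-1}\bar\eta|x|$. For $S\neq\emptyset$ the coefficients of $e^F_S$ are $O(\bar\eta)$, so $\Vert e^F_S(A)\Vert\lesssim\bar\eta$ and $\Vert e^F_S(B)-e^F_S(A)\Vert\lesssim\bar\eta\Vert B-A\Vert$. This proves item 1.

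For items 2 and 3, we show that every complex polynomial $q$ of degree less than $n$ satisfies
\begin{equation}\label{expansion}
|q(A)x|\leq9^n\sup_{H_F}|q/p_F|\cdot V_F(A,x).
\end{equation}
Put $f:=q/p_F$, $\Vert f\Vert:=\sup_{H_F}|f|$ and $k_j(z):=\eta_j/(z-\lambda_j)$. Since $e^F_S/p_F=\prod_{j\in S}k_j$, it suffices to write $f=\sum_{S\neq\emptyset}b_S\prod_{j\in S}k_j$ with $\sum|b_S|\leq\frac14(9^n-1)\Vert f\Vert$.

We use induction on the number of poles, removing one Blaschke factor at a time as in the Malmquist--Takenaka expansion. With no poles, $f=0$. The point $\lambda^*:=\lambda_n+2\eta_n$ lies in $H_F$, and $1-2k_n=(z-\lambda^*)/(z-\lambda_n)$ has modulus one on the boundary of $H_F$. The function
\[
f_1:=\frac{f-2f(\lambda^*)k_n}{1-2k_n}
\]
is strictly proper with denominator $\prod_{j<n}(z-\lambda_j)$, and $\Vert f_1\Vert\leq3\Vert f\Vert$ by the maximum principle. Insert its expansion into $f=2f(\lambda^*)k_n+(1-2k_n)f_1$. The coefficients have total modulus at most $\big(2+\frac94(9^{n-1}-1)\big)\Vert f\Vert=\frac14(9^n-1)\Vert f\Vert$. This proves \eqref{expansion}.

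If $A$ is near $F$, the Cayley--Hamilton theorem and \eqref{expansion} give $|e^F_\emptyset(A)x|=|(p_F-p_A)(A)x|\leq V_F(A,x)$. For $j\in S$,
\[
e^F_S(A)(x+hAx)=(1+h\lambda_j)e^F_S(A)x+h\eta_j\,e^F_{S\setminus\{j\}}(A)x.
\]
Since $|1+h\lambda_j|+h\eta_j=1+h\beta_F+O(h^2)$, item 2 follows.

If $B$ is near $F$ and $z\in H_F$, then $\re z\geq\beta_B-\eta/2$. So $|z-\lambda|\geq\frac12(\beta_B-\re\lambda)$ for each eigenvalue $\lambda$ of $B$. Hence $|e_S^B|\leq2^n|p_B|\leq2^{n+1}|p_F|$ on $H_F$, and \eqref{expansion} gives item 3.

For item 4, note that $|p_B(z)-p_F(z)|\lesssim\Vert B-F\Vert(1+|z|)^{n-1}$. On $H_F$ we have $|p_F(z)|\geq\max\{\eta,|z|-1\}^n\gtrsim\eta^n(1+|z|)^n$, which gives the second condition in \eqref{def:near} for small $c_0$. Evaluating $p_B-p_F$ at eigenvalues shows that each eigenvalue of either matrix is within $O(\Vert B-F\Vert^{1/n})$ of an eigenvalue of the other. This gives the first condition.

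For item 5, cut the segment from $F$ to $B$, which lies in $\cB$, into pieces of length at most $c_0\eta^n$, and apply items 4 and 3 to each piece.\qed

\section{Two lemmas on polynomials of odd degree}\label{app:poly}
In this appendix $n\geq3$ is odd, and $p$ is a real monic polynomial of degree $n$ with roots $\lambda_j$ and $\alpha(p)<0$. Put $r:=\max\{1,|\lambda_1|,\dots,|\lambda_n|\}$. If $\re z\geq1$ and $\im z\geq0$, then $|z-\lambda_j|\geq1$ for all $j$, and
\begin{equation}\label{lower_roots}
|z-\lambda_j|\geq\max\{|z|,|\lambda_j|\}\qquad\text{if }\im\lambda_j\leq0.
\end{equation}
At least $(n+1)/2$ roots have $\im\lambda_j\leq0$, and one of them has maximal modulus. By conjugation symmetry it follows that
\begin{equation}\label{lower_p}
|p(z)|\geq r|z|^{(n-1)/2}\qquad\text{whenever }\re z\geq1.
\end{equation}

For real $y$, define
\[
D_j:=|iy-\lambda_j|,\qquad d:=\min_jD_j,\qquad\psi_j:=\frac{|\re\lambda_j|}{D_j},\qquad
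\phi:=\sum_j\operatorname{Arg}(iy-\lambda_j)\in\Big(-\frac{n\pi}2,\frac{n\pi}2\Big).
\]
Thus $\phi(y)$ is the phase of $p(iy)$, and $\phi'=\sum_j\psi_j/D_j>0$. The quantity
\[
Q:=|\sin\phi|+d\,\phi'\in(0,n+1]
\]
is small only if $p(iy)$ is nearly real and stays so nearby. The first lemma limits how small it can be. Put $\vartheta:=9^{-n}/2$.

\begin{lem}\label{lem:Q}
Let $m=|p(z_0)|$, where $\re z_0\geq1$. If $0\leq y\leq2m$ and $|p(iy)|\geq4^{-n-1}\vartheta m$, then $dQ\gtrsim m^{-\sigma}$ and $Q\gtrsim ym^{-1-\tau}$.
\end{lem}
\begin{proof}
Note that $m\geq r\geq1$ and $4\tau=\max\{0,n-5\}$. The claims are equivalent to
\begin{equation}\label{goal}
m\,dQ\gtrsim m^{-2\tau},\qquad mQ\gtrsim ym^{-\tau}.
\end{equation}
We may assume $\im z_0\geq0$ and $D_1=d$. Put $R:=|iy-z_0|\geq1$, $\ell_j:=|z_0-\lambda_j|\geq1$ and $\epsilon_0:=1/(8n)$. We begin with two general estimates.

Write $iy-\lambda_j=\pm iD_je^{i\omega_j}$ with $|\sin\omega_j|=\psi_j$. Because $n$ is odd, $|\sin\phi|=|\cos\sum_j\omega_j|$. The inequality $|\cos(X+Y)|\geq|\cos X|-|\sin Y|$ then gives
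\begin{equation}\label{parity}
|\sin\phi|\geq1-\sum_j\psi_j,\qquad|\sin\phi|\geq|\cos\omega_l|-\sum_{j\neq l}\psi_j\quad\text{for each }l.
\end{equation}
So either $|\sin\phi|\geq\frac12$, or some $\psi_j\geq\frac1{2n}$. In the latter case $\phi'\geq\psi_j^2/|\re\lambda_j|\gtrsim1/r$. Hence
\begin{equation}\label{Q_general}
Q\gtrsim\min\{1,d/r\}.
\end{equation}

The second estimate is that
\begin{equation}\label{d_general}
d\gtrsim R^{k+1-n}\quad\text{if at least $k$ roots satisfy }\ell_j\geq\epsilon_0R/2.
\end{equation}
This is clear if $d\geq R/4$. Otherwise $\ell_1\geq3R/4$. By hypothesis $\prod_jD_j/\ell_j\gtrsim1$, and $D_j\leq\ell_j+R$. The first factor of the product is $O(d/R)$, at least $k-1$ other factors are $O(1)$, and the rest are at most $2R$. This proves \eqref{d_general}.

\emph{Case 1: $|z_0|\geq\epsilon_0R/2$.} By \eqref{lower_roots}, we may use \eqref{d_general} with $k=(n+1)/2$, and get $d\gtrsim|z_0|^{(3-n)/2}$. Then \eqref{Q_general} and \eqref{lower_p} give $mQ\gtrsim|z_0|\gtrsim y$. They also give $m\,dQ\gtrsim|z_0|^{(5-n)/2}\geq m^{-2\tau}$, since $1\leq|z_0|\leq m$.

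In the remaining cases $|z_0|<\epsilon_0R/2$, so that $3R/4\leq y\leq5R/4$ and $R>16n$.

\emph{Case 2: $d\geq R/4$.} Here \eqref{Q_general} gives $mQ\gtrsim\min\{m,R\}\gtrsim y$. As $y,d\geq1$, \eqref{goal} follows.

\emph{Case 3: $d<R/4$.} Now $\im\lambda_1\geq R/2$, and we may take $\lambda_2=\bar\lambda_1$. Since $\psi_2\leq\psi_1\leq d\phi'$,
\begin{equation}\label{pair}
|\sin\phi|+\psi_1+\psi_2\leq2Q.
\end{equation}
Call a root \emph{large} if $|\lambda_j|\geq\epsilon_0R$, and \emph{small} otherwise. Large roots have $\ell_j\geq|\lambda_j|/2$, and small roots have $\psi_j\leq2|\lambda_j|/R$. Let $k\geq2$ be the number of large roots. Then $r\geq R/2$, and
\begin{equation}\label{case3}
m\gtrsim rR^{k-1},\qquad d\gtrsim R^{k+1-n},\qquad Q\gtrsim d/r.
\end{equation}

If $k=2$, then \eqref{parity} and \eqref{pair} give $2Q\geq1-2n\epsilon_0=\frac34$. Hence $mQ\gtrsim y$. Also $m\,dQ\gtrsim R^{5-n}\gtrsim m^{-2\tau}$, because $m\gtrsim R^2$.

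If $k\geq3$, then \eqref{case3} gives $mQ\gtrsim yR^{5-n}$ and $m\,dQ\gtrsim R^{2(5-n)}$. This proves \eqref{goal} if $n\leq5$. It also proves \eqref{goal} whenever $m\gtrsim R^4$, and in particular if $k\geq4$.

It remains to treat $k=3$ and $n\geq7$. The third large root is real, say $\lambda_3=-u$. Let $v$ be the largest modulus of a small root. By \eqref{lower_roots}, $m\gtrsim R^2uv$, so we are done if $uv\geq\epsilon_0R^2$. Otherwise $v/R<\epsilon_0\min\{1,R/u\}$. Then \eqref{pair} and \eqref{parity} with $l=3$ give
\[
2Q\geq\frac{y}{y+u}-\frac{2nv}{R}\geq\Big(\frac37-\frac14\Big)\min\Big\{1,\frac Ru\Big\}\gtrsim\frac Rr.
\]
By \eqref{case3}, $mQ\gtrsim R^3\gtrsim y$ and $m\,dQ\gtrsim R^{7-n}\gtrsim m^{-2\tau}$.
\end{proof}

The second lemma says that $|p|$ cannot pass through many different sizes in a thin vertical strip while $p$ stays nearly real. Put $I_k:=[4^{-k}\vartheta,\,2\cdot4^{-k}\vartheta]$.

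\begin{lem}\label{lem:strip}
There is $c=c(n)>0$ with the following property. Let $m=|p(z_0)|$, where $\re z_0\geq1$, and suppose that $\alpha(p)\leq-w$ with $0<w\leq cm^{-\sigma}$. Then there are no points $\zeta_k=x_k+iy_k$, $k=1,\dots,n+1$, such that for every $k$
\[
-2w\leq x_k\leq0,\qquad0\leq y_k\leq2m,\qquad|p(\zeta_k)|/m\in I_k,\qquad|\im p(\zeta_k)|\leq cm^{-\tau}y_k.
\]
\end{lem}
\begin{proof}
Suppose that such points exist, and write $d_k,Q_k$ for the values of $d,Q$ at $y_k$. Since $2\re\lambda_j\leq x_k\leq0$, we have $|p(iy_k)|\geq|p(\zeta_k)|$. So Lemma~\ref{lem:Q} applies at $y_k$, and it gives $w/d_k\lesssim cQ_k\lesssim c$. Consequently
\begin{equation}\label{horizontal}
\frac{p(\zeta_k)}{p(iy_k)}=\prod_j\Big(1+\frac{x_k}{iy_k-\lambda_j}\Big)=1+O(cQ_k).
\end{equation}
Together with the second estimate of Lemma~\ref{lem:Q}, this yields
\begin{equation}\label{sin_small}
|\sin\phi(y_k)|\lesssim cm^{-1-\tau}y_k+cQ_k\lesssim cQ_k.
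\end{equation}

Each $\phi(y_k)$ is within $\frac\pi2|\sin\phi(y_k)|$ of one of the $n$ multiples of $\pi$ in $(-n\pi/2,n\pi/2)$. Two indices $k\neq l$ share the same multiple. Name them so that $|\sin\phi(y_k)|\geq|\sin\phi(y_l)|$. Then
\begin{equation}\label{pigeonhole}
|\phi(y_k)-\phi(y_l)|\leq\pi|\sin\phi(y_k)|.
\end{equation}
Elements of $I_k$ and $I_l$ differ by a factor of at least two. So for small $c$, \eqref{horizontal} shows that $|p(iy_l)/p(iy_k)|\notin(\frac23,\frac32)$.

On the other hand, for $|y-y_k|\leq d_k/(4n)$ each ratio $D_j(y)/D_j(y_k)$ is within $1/(4n)$ of one. On that interval we therefore have $|p(iy)/p(iy_k)|\in(\frac23,\frac32)$ and $\phi'(y)\geq\frac12\phi'(y_k)$. Hence $y_l$ lies outside the interval. As $\phi$ is increasing, $|\phi(y_k)-\phi(y_l)|\geq d_k\phi'(y_k)/(8n)$. With \eqref{pigeonhole} and \eqref{sin_small} we reach
\[
0<Q_k\leq(1+8\pi n)|\sin\phi(y_k)|\lesssim cQ_k,
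\]
which is impossible for small $c$.
\end{proof}

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}
All implied constants below are independent of $\epsilon$, which is taken sufficiently small. Let $F:=A(a)$. If $M\leq2$, then $\Vert A(b)-F\Vert\leq2\epsilon\eta^n$, and item 4 of Lemma~\ref{lem:V} applies.

So let $M>2$. Then $n$ is odd, $M^\sigma-1\geq M^\sigma/2$, and $M\eta\leq M^{-\tau}$. Put $w:=4\epsilon M^{-\sigma}\leq1$. For $t\in[a,b]$,
\[
\Vert A(t)-F\Vert\leq\epsilon M\eta^n,\qquad|\alpha(A(t))-\alpha(F)|\leq w\eta/2,
\]
and each jump of $A$ in $(a,b]$ has norm at most $\epsilon\eta^n$. In particular the first condition in \eqref{def:near} holds. For the second one, rescale:
\[
P_t(\zeta):=(2/\eta)^np_{A(t)}\big(\alpha(F)+\tfrac\eta2(w+\zeta)\big),\qquad p:=P_a,\qquad q_t:=P_t-p.
\]
The polynomials $P_t$ are real and monic, and their roots have modulus at most $5/\eta$. We have $\alpha(p)=-w$ and $\alpha(P_t)\in[-2w,0]$. The half-plane $H_F$ becomes $H:=\{\re\zeta\geq2-w\}$, on which \eqref{lower_p} holds. Let $m:=\min_H|p|\geq1$.

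For $0\leq j<n$, the coefficient of $\zeta^j$ in $q_t$ is $O(\epsilon M\eta^j)$. For $j\geq1$ this is $O(\epsilon M^{-\tau}\eta^{j-1})$. Hence $|q_t(0)|\lesssim\epsilon M$, and
\begin{equation}\label{almost_constant}
|q_t(\zeta)-q_t(0)|\lesssim\epsilon|\zeta|,\qquad|\im q_t(\zeta)|\lesssim\epsilon M^{-\tau}|\im\zeta|\qquad\text{for }|\zeta|\leq10/\eta.
\end{equation}
For $|\zeta|\geq10/\eta$ we have $|q_t(\zeta)-q_t(0)|\lesssim\epsilon|\zeta|^{n-1}\lesssim\epsilon|p(\zeta)|$. Since $|p(\zeta)|\geq|\zeta|$ on $H$, it follows that
\[
|q_b|\leq\big(|q_b(0)|/m+O(\epsilon)\big)|p|\qquad\text{on }H.
\]
It is therefore enough to show that $|q_b(0)|<\vartheta m$.

Suppose the contrary. Then $m\lesssim\epsilon M$, so $m\leq M$. The function $t\mapsto|q_t(0)|/m$ starts at zero, ends at a value of at least $\vartheta$, and is continuous apart from finitely many jumps of size $O(\epsilon)$. For each $k=1,\dots,n+1$ there is thus a time $t_k$ with
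\[
|q_{t_k}(0)|/m=\tfrac32\cdot4^{-k}\vartheta+O(\epsilon).
\]
Let $\zeta_k$ be a rightmost root of $P_{t_k}$ with $\im\zeta_k\geq0$. Then $\re\zeta_k\in[-2w,0]$ and $p(\zeta_k)=-q_{t_k}(\zeta_k)$.

By \eqref{lower_p}, the roots of $p$ have modulus at most $m$. If $|\zeta_k|\geq2m$, we would have $|p(\zeta_k)|\geq|\zeta_k|/2$, whereas \eqref{almost_constant} gives $|q_{t_k}(\zeta_k)|\leq(\frac14+O(\epsilon))|\zeta_k|$. So $|\zeta_k|<2m$. Now \eqref{almost_constant} and $m\leq M$ give
\[
|p(\zeta_k)|/m\in I_k,\qquad|\im p(\zeta_k)|\lesssim\epsilon m^{-\tau}\im\zeta_k,\qquad w\leq4\epsilon m^{-\sigma}.
\]
For small $\epsilon$ this contradicts Lemma~\ref{lem:strip}.\qed

\section{Proof of Lemma~\ref{lem:odd}}\label{app:odd}
We take $p=\Pi\tilde q$ and $b_0(t)=Kv(t)$ with $K:=\Pi(0)$. Here $\tilde q+v(t)$ is a fixed resonant family of even degree, and $\Pi$ has large roots. Throughout, $M$ is sufficiently large.

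\emph{The construction for $n=3,5$.} Here $\sigma=1$ and $\tau=0$. Let $\tilde q:=q_{n-1}$, with a smooth $v$ as in \eqref{base}. Let $\Pi(z):=z+M$ and $b_1:=v$. Then $p^{(2)}_t=(z+M)(\tilde q+v(t))$ has abscissa zero.

Next, $p^{(1)}_t/M=(1+z/M)\tilde q+v(t)$. By the implicit function theorem, $n-1$ of its roots are smooth functions of $(v,1/M)$ near $[0,v_1]\times\{0\}$, and they are purely imaginary when $1/M=0$. So their real parts, and the derivatives of these in $v$, are $O(1/M)$. The sum of all the roots is $-M$, so the last root is $-M+O(1)$. This gives the claims on the roots and on $\alpha(p^{(1)}_t)$.

\emph{The construction for $n\geq7$.} Now the resonant roots are hidden behind a leading pair which is insensitive to $b_0$ and moves almost vertically. Take a smooth $v$ as in \eqref{base} for $k=n-3$, write $\chi(q_{n-3}+v)=2\chi_1$, and put $\tilde q(z):=q_{n-3}(z+\chi_1)$. The roots of $\tilde q+v(t)$ have real part $-\chi_1$, while $\chi(\tilde q+v)=\chi_1>0$. Define
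\[
R:=M^{1/4},\qquad\ell:=-R\,\frac{\re\tilde q(iR)}{\im\tilde q(iR)},\qquad\Pi(z):=(z^2+R^2)(z+\ell).
\]
Since $\tilde q(z)=z^{n-3}+(n-3)\chi_1z^{n-4}+\cdots$, we have $\ell\sim R^2/((n-3)\chi_1)$ and $K=\ell R^2\asymp M$.

The choice of $\ell$ makes $N:=iRp'(iR)=-2R^2(iR+\ell)\tilde q(iR)$ real, with $|N|\asymp R^{n+1}$. The polynomial $f(\zeta):=p(iR(1+\zeta))/N$ satisfies $f(0)=0$ and $f'(0)=1$. Its coefficients differ by $O(1/R)$ from those of $(\zeta+\zeta^2/2)(1+\zeta)^{n-3}$. Write $f=f_1+if_2$ with real polynomials $f_1,f_2$. For $|\zeta|\leq1$ we then have
\[
f_1'(\zeta)=1+O(|\zeta|),\qquad f_2(\zeta)=O(|\zeta|^2/R),\qquad f_2'(\zeta)=O(|\zeta|/R).
\]
The function $\xi(t):=-Kv(t)/N$ is real, and $\xi,\dot\xi=O(R^{3-n})$. Let $\zeta_1(t)\in\mathbb C$ and $\zeta_2(t)\in\R$ be the solutions near zero of $f(\zeta_1)=\xi$ and $f_1(\zeta_2)=\xi$. They and their derivatives are $O(R^{3-n})$.

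The point $iR(1+\zeta_1)$ is a root of $p^{(1)}_t$, with real part $-R\im\zeta_1$. From $\im f_1(\zeta_1)=-\re f_2(\zeta_1)$ we get $\im\zeta_1=O(R^{5-2n})$. Hence $\im f'(\zeta_1)=O(R^{2-n})$, and $\dot\zeta_1=\dot\xi/f'(\zeta_1)$ gives $\im\dot\zeta_1=O(R^{5-2n})$. So the real part of this root and its time derivative are $O(R^{6-2n})=O(M^{-\sigma})$.

Next set
\[
b_1:=-\frac{Nf_2(\zeta_2)}{R(1+\zeta_2)}.
\]
Then the purely imaginary point $iR(1+\zeta_2)$ is a root of $p^{(2)}_t$, and $b_1,\dot b_1=O(R^{5-n})=O(M^{-\tau})$.

For both families, $p^{(j)}_t/K\to\tilde q+v(t)$ as $M\to\infty$, uniformly in $t$ and locally uniformly in $z$. So $n-3$ roots are bounded and have real part $-\chi_1+o(1)$. The sum of the roots shows that the one root not yet accounted for is $-\ell+O(1)$. Thus all roots are $O(M)$, and the abscissa is attained by the conjugate pair near $\pm iR$.

\emph{The Floquet exponents.} The following argument covers both constructions and both families; for $p_t^{(1)}$, read $b_1=0$. The roots $\lambda_j$ of $p$ are simple. The substitution $u^{(k)}=\sum_j\lambda_j^kX_j$, $0\leq k<n$, turns the scalar equation into
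\[
\dot X_j=\lambda_jX_j-\frac{K}{p'(\lambda_j)}\sum_l\Big(v(t)+\frac{b_1(t)\lambda_l}{K}\Big)X_l.
\]
Call the roots of $\tilde q$ slow and those of $\Pi$ fast, and let $M\to\infty$. The numbers $b_1\lambda_l/K$ stay bounded, and they tend to zero for slow $\lambda_l$. For slow $\lambda_j$ we have $K/p'(\lambda_j)\to1/\tilde q'(\lambda_j)$. For fast $\lambda_j$ this quotient tends to zero, being $O(M^{2-n})$ in the first construction and $O(R^{4-n})$ in the second.

All $\lambda_j$ have $\re\lambda_j\leq0$, and the period does not depend on $M$. By variation of constants and Gronwall's inequality, the monodromy matrix stays bounded, and it changes by $o(1)$ if we delete the coupling terms in the fast rows and replace the coupling among the slow variables by its limit. The modified system is block triangular, and its slow block is the scalar equation of $\tilde q+v(t)$. The spectral radius is uniformly continuous on bounded sets of matrices. Therefore $\chi(p_t^{(j)})\geq\chi_0:=\frac12\chi(\tilde q+v)>0$ for large $M$.\qed

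\end{document}
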